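# Memoryless Extremum Seeking by Non-Commutative Maps Can Emulate Algorithms with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** In extremum seeking by non-commutative maps, the increment of the input depends only on time and on the current cost value. It is shown that such a recursion can emulate algorithms with memory. For costs with a Lipschitz gradient and a sector bound, every finite-precision derivative-free algorithm is reproduced with at most 75 maps per evaluation, plus a logarithmic start-up cost. The same holds with high probability for Lipschitz convex costs with linear growth. For general smooth costs, a second construction follows any grid-based algorithm until it meets a point of small slope. As a consequence, smooth strongly convex costs in $n$ variables with condition number $\kappa$ are minimized at the accelerated rate $\exp(-k/(Cn\sqrt\kappa))$, with vanishing oscillations and unknown optimal value. The maps are time-varying and discontinuous. They need excursions or a measurement accuracy that are exponential in the memory size of the emulated algorithm.

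**Keywords:** Extremum Seeking, Derivative-Free Optimization, Oracle Complexity, Discrete-Time Systems

## 1. INTRODUCTION

Extremum seeking (ES) optimizes an unknown cost $J$ from measurements taken along the trajectory of the system, see Krstić and Wang (2000) and Dürr et al. (2013). A particularly frugal discrete-time form was introduced by Feiling et al. (2018, 2019) and extended to several variables by Feiling et al. (2022). Their single-point algorithm applies maps $x\mapsto x+s_k(J(x))$, which store nothing and do not read the input $x$. Since the maps do not commute, a suitable composition approximates a gradient step.

Feiling et al. (2019) also sought fast convergence and vanishing oscillations, and for this purpose they stored past values and an adaptive step size. Chu et al. (2026) accelerate the method with an adaptive momentum term. Abdelfattah et al. (2026) treat flat minima by nested commutators of two-point maps. Unbiased convergence through time-varying gains is established by Yilmaz et al. (2024) and by Grushkovskaya and Ebenbauer (2024). In derivative-free optimization, one-point methods reach two-point rates by remembering the previous measurement (Zhang et al., 2022; Ye and Chang, 2025). Without momentum, the step size schedule of Altschuler and Parrilo (2025) lowers the number of gradient steps from order $\kappa$ to order $\kappa^{0.79}$, which is still short of the accelerated order $\sqrt\kappa$.

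These developments raise a basic question: how much is lost by having no memory at all? We are not aware of an earlier result that compares the single-point recursion with general algorithms.

The main contribution of this paper is that, on standard classes of costs, only a constant factor in the number of evaluations is lost, apart from a logarithmic start-up cost (Theorems 1 and 2). Theorem 3 gives a version for general smooth costs which avoids large excursions. Theorem 4 obtains Nesterov's rate without a momentum variable. These are results on the limits of the recursion. The maps need a very large dynamic range and are not proposed for practical use.

The idea is to keep the state of the emulated algorithm in the fractional part of the suitably scaled cost. Memory has been encoded in a search point before, by Doerr and Winzen (2014) in black-box optimization and by Di Luna et al. (2017) for oblivious robots. Making a move, recording a result and undoing the move is familiar from catalytic computation (Buhrman et al., 2014). In those works the storage can be read directly. Here it is visible only through an unknown function, so it has an unknown offset and gain, and every optimization step scrambles it.

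*Notation.* The Euclidean norm is $|\cdot|$ and the unit vectors are $e_1,\dots,e_n$. For $y\in\mathbb R$, $\langle y\rangle\in[-\frac12,\frac12)$ is the representative of $y$ modulo $1$, and $\|y\|=|\langle y\rangle|$. The letter $C$ denotes absolute constants.

## 2. PROBLEM STATEMENT

For an unknown cost $J:\mathbb R^n\to\mathbb R$ we consider the recursion

$$x_{k+1}=x_k+s_k(y_k),\qquad y_k=J(x_k)+w_k, \tag{1}$$

where $w_k$ is an arbitrary bounded measurement error. We impose two conditions:

**(C1)** The increment at time $k$ depends only on $k$ and $y_k$. Neither $x_k$ nor any earlier measurement is available.

**(C2)** The maps $s_k:\mathbb R\to\mathbb R^n$ are fixed in advance. They may depend on the constants of the problem class, but not on $J$, $x_0$ or the optimal value.

This is the single-point approach of Feiling et al. (2019), except that the generating functions may vary with $k$. Two classes of costs are used.

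**Assumption 1.** $\nabla J$ is $L$-Lipschitz, and there is an $x^*$ with $|x_0-x^*|\le R$ and $\nabla J(x)^\top(x-x^*)\ge\mu|x-x^*|^2$ for all $x$, where $\mu>0$. We set $\kappa=L/\mu$.

**Assumption 2.** $J$ is convex and $G$-Lipschitz, and it has a minimizer $x^*$ with $|x_0-x^*|\le R$. Moreover, $J(x)-J(x^*)\ge\mu|x-x^*|$ whenever $|x-x^*|\ge R$, where $\mu>0$. We set $\kappa=G/\mu$.

Assumption 1 contains all smooth strongly convex costs, but it does not require convexity. The algorithms to be emulated are as follows.

**Definition 1.** A *digital algorithm* $\mathcal A$ with $T$ rounds consists of

- a finite state set $\Sigma$, an initial state $\sigma_0$ and transition functions $\Phi_0,\dots,\Phi_{T-1}$;
- base points $p(\sigma)\in\mathbb R^n$ with $p(\sigma_0)=0$, and a stencil $d_1,\dots,d_m\in\mathbb R^n$, all of norm at most $\rho$;
- a quantizer $\psi:\mathbb R\to\{0,\dots,Q-1\}$ with $Q\ge2$, and a tolerance $\delta>0$.

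A *run* is a sequence $\sigma_{i+1}=\Phi_i(\sigma_i,\psi(\eta_{i1}),\dots,\psi(\eta_{im}))$ with arbitrary numbers $\eta_{ij}$ satisfying

$$|\eta_{ij}-J(x_0+p(\sigma_i)+d_j)|\le\delta .$$

Its *output* is $x_0+p(\sigma_T)$.

The case $m=1$ covers deterministic algorithms that use finitely many digits of each value, since the state may be the whole history. Finite-difference methods have $m=n+1$. A randomized algorithm is covered by fixing its seed.

We say that $N$ maps *emulate $\mathcal A$ to accuracy $\varepsilon$* if $x_N$ lies within $\varepsilon$ of the output of some run. Any guarantee for the output of $\mathcal A$ then carries over to (1), up to this error.

## 3. MAIN RESULTS

### 3.1 Storing a State in the Cost Value

Fix a unit vector $e$, a vector $a$, a length $\xi>0$ and a slope $\gamma>0$. In this subsection, positions and measurements are expressed in the scaled variables

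$$z=\frac{x-x_0-a}{\xi},\qquad \frac{y}{P},\qquad P=\frac{\gamma\xi}{2}. \tag{2}$$

The scaled measurement is again written $y$. The scaling multiplies gradients by $2/\gamma$. Let $\Gamma\ge2$, let $\Lambda\ge100\Gamma$ be an integer, and put $\nu=\Lambda^{-30}$.

A *site* is a point $v$ together with numbers $c$ and $g$, $|g|\le\Gamma$, such that every measurement at $v+te$ with $|t|\le2\Lambda$ differs by at most $\nu$ from the *level* $Y=c+gt$. The site is *active* if its slope satisfies $|g|\ge1$. The numbers $c$ and $g$ are unknown.

We call $t$ the *drift*. The trajectory starts at $z=0$, and every map below changes the drift by at most $1$. We always apply at most $\Lambda$ maps in total, so $|t|\le\Lambda$.

Consider pairs $(\omega,r)$ of a *label* $\omega\in\{1,\dots,\Lambda\}$ and a rough slope $r\in\Lambda^{-1}\mathbb Z$ with $\frac12\le|r|\le\Gamma+1$. There are at most $\Lambda^3$ such pairs. Assign distinct codes $\theta(\omega,r)\in\Lambda^{-3}\mathbb Z\cap[0,1)$ to them. The trajectory *holds $\omega$ at $v$* if it is at a point $v+te$, the site $v$ is active, and for some $r$

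$$|r-g|\le\Lambda^{-1},\qquad \|Y-\theta(\omega,r)\|\le\tfrac14\Lambda^{-3}. \tag{3}$$

In that case the current measurement determines $\omega$ and $r$ by rounding.

**Lemma 1.** *Suppose that the trajectory holds $\omega$ at $v$. Each of the following operations is realized by maps that depend only on $\Gamma,\Lambda,e$ and the given data.*

*(a) Query. Given are vectors $o_1,\dots,o_m$, a quantizer $\psi$ with $Q^m\le\Lambda$, and a label-valued function $\Phi$. After $m+37$ maps the trajectory holds $\Phi(\omega,\psi(y_1),\dots,\psi(y_m))$ at $v$. Here $y_j$ is a measurement at $v+o_j+t_je$, and $t_j$ is the drift at that time.*

*(b) Jump. Given are a vector $u$, a set $W$ of labels, and label-valued functions $\Phi^0,\Phi^1$. Suppose that $v+u$ is a site with slope $g'$. After $39$ maps the trajectory holds either $\Phi^1(\omega)$ at $v+u$ or $\Phi^0(\omega)$ at $v$. The first case occurs only if $\omega\in W$. If $\omega\in W$ and the second case occurs, then $|g'|<2$.*

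*(c) Move. Given are a vector-valued function $u(\omega)$ and a label-valued function $\Phi$. Suppose that $|v|,|v+u(\omega)|\le\Lambda/2$, and that all measurements in $|z|\le3\Lambda$ are within $\nu$ of an affine function $c_0+h^\top z$ with $|h|\le\Gamma$ and $h^\top e\ge1$. The sites are those defined by this function. After $37$ maps the trajectory holds $\Phi(\omega)$ at $v+u(\omega)$.*

The first label has to be written without any knowledge of $c$ or of the size and sign of $g$.

**Lemma 2.** *Let $\Lambda_0=\lceil100\Gamma\rceil$ and $\Lambda=\Lambda_0^{2^\ell}$ with an integer $\ell\ge0$. If the origin is an active site, then after a fixed sequence of at most $6\log_2\Lambda_0+3+36\ell$ maps the trajectory holds the label $1$ at the origin.*

The proofs are given in Appendices A and B.

### 3.2 Emulation with Constant Overhead

Far from the minimizer, the cost is almost affine in relation to its slope. We keep the label there and visit the query points by prescribed excursions.

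**Theorem 1.** *Let Assumption 1 hold. Let $\mathcal A$ be a digital algorithm with $\rho\ge R$, let $\varepsilon>0$, and let $b\ge1$ satisfy*

$$\max\{|\Sigma|,\;Q^m,\;T,\;\kappa,\;\rho/\varepsilon,\;L\rho^2/\delta\}\le2^b .$$

*Then there are*

$$N\le(m+74)\,T+C\log(2\kappa b) \tag{4}$$

*maps satisfying (C1) and (C2) that emulate $\mathcal A$ to accuracy $\varepsilon$ whenever $|w_k|\le\min\{\delta/2,L\rho^2\}$. The trajectory satisfies $|x_k-x_0|\le2^{Cb}\rho$.*

**Proof.** Put $e=e_1$ and $\Gamma=8\kappa$. Choose the least $\ell$ in Lemma 2 for which $\Lambda\ge2^{C_1b}$, where $C_1\ge2$ is a large absolute constant. Then $\Lambda\le2^{Cb}$ and $\ell\le C\log(2b)$. In (2) take

$$\xi=2\rho/\Lambda,\qquad D=40\kappa\rho\Lambda^{31},\qquad a=De,\qquad\gamma=\mu D/2 .$$

Let $X=x_0+a$. Since $\nabla J(x^*)=0$, we have $|\nabla J(X)|\le2LD$. The sector bound and $D\ge16\kappa R$ give

$$D\,e^\top\nabla J(X)\ge\mu(D-R)^2-2LDR\ge\mu D^2/2 .$$

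Hence the scaled gradient $h=2\nabla J(X)/\gamma$ satisfies $|h|\le\Gamma$ and $h^\top e\ge2$.

The ball $|z|\le3\Lambda$ is the ball of radius $6\rho$ around $X$. On it, the measurements differ from the linearization of $J$ at $X$ by at most $18L\rho^2+L\rho^2$. This is less than $P\nu=20L\rho^2$, so the hypothesis of Lemma 1(c) holds.

The first map adds $a$, and Lemma 2 then writes a label, which we identify with $\sigma_0$. Suppose that at the start of round $i$ the trajectory holds $\sigma_i$ at the site $p(\sigma_i)/\xi$. Labels can represent pairs of states, because $|\Sigma|^2\le\Lambda$. The round consists of two operations.

1. A query with $o_j=(d_j-a)/\xi$ and the quantizer $y\mapsto\psi(Py)$ computes $\sigma_{i+1}$ by $\Phi_i$ and stores $(\sigma_i,\sigma_{i+1})$.
2. A move by $(p(\sigma_{i+1})-p(\sigma_i))/\xi$ stores $\sigma_{i+1}$.

After $T$ rounds, a last map subtracts $a$. Counting the maps gives (4).

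Since $m\le b$ and $T\le2^b$, a sufficiently large $C_1$ ensures $N\le2^{-b}\Lambda/16$. In the original units the drift is therefore at most $N\xi\le2^{-b}\rho/8$. The query points lie within $4\rho$ of $x^*$, where $|\nabla J|\le4L\rho$. So the drift changes each queried value by at most $2^{-b}L\rho^2/2\le\delta/2$, and the noise adds at most $\delta/2$.

Thus $\sigma_0,\dots,\sigma_T$ is a run, and $x_N$ is within $2^{-b}\rho/8\le\varepsilon$ of its output. Finally, $|x_k-x_0|\le D+6\rho$. ∎

**Remark 1.** The algorithm $\mathcal A$ uses $mT$ evaluations. Apart from the start-up term, the overhead is the factor $1+74/m\le75$. For finite-difference methods it tends to $1$ as $n$ grows. The memory size $b$ enters the number of maps only through $\log b$.

Smoothness can be replaced by convexity if the place where the label is kept is chosen at random.

**Theorem 2.** *Let Assumption 2 hold. Let $\mathcal A$ be a digital algorithm with $\rho\ge R$, let $\varepsilon>0$ and $\beta\in(0,1)$, and let $b\ge1$ satisfy*

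$$\max\{|\Sigma|,\;Q^m,\;T,\;\kappa,\;\rho/\varepsilon,\;G\rho/\delta,\;n/\beta\}\le2^b .$$

*There is a sequence of maps of length (4), drawn at random in advance and satisfying (C1) and (C2), with the following property. For each $J$ and $x_0$, with probability at least $1-\beta$, it emulates $\mathcal A$ to accuracy $\varepsilon$ whenever $|w_k|\le2^{-Cb}G\rho$, and $|x_k-x_0|\le2^{Cb}\rho$.*

**Proof.** Take $e=e_1$, $\gamma=\mu/2$ and $\Gamma=4\kappa$, and choose $\Lambda$ and $\xi$ as before. Put

$$D=288n^2\kappa\rho\Lambda^{31}/\beta,\qquad r_0=R+\sqrt nD,\qquad a=4\kappa r_0e+\zeta,$$

with $\zeta$ uniform in $[-D/2,D/2]^n$. Almost surely $J$ is differentiable at $X=x_0+a$. By convexity and Assumption 2,

$$\nabla J(X)^\top(X-x^*)\ge\mu|X-x^*| .$$

Since $X-x^*$ is within $r_0$ of $4\kappa r_0e$, this gives $4\kappa r_0\,e^\top\nabla J(X)\ge\mu(4\kappa-1)r_0-Gr_0$. Hence $e^\top\nabla J(X)\ge\gamma$.

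The linearization error $J(X+v)-J(X)-\nabla J(X)^\top v$ is nonnegative and convex in $v$. The ball $|v|\le6\rho$ lies in the convex hull of the points $\pm\rho'e_i$, where $\rho'=6\sqrt n\rho$. On this ball the error is therefore at most

$$Z=\sum_{i=1}^n\big[J(X+\rho'e_i)+J(X-\rho'e_i)-2J(X)\big].$$

When the $i$-th term is integrated over $\zeta_i$, it telescopes to two integrals over intervals of length $\rho'$. Their integrands are first differences, bounded by $G\rho'$. Hence $\mathbb EZ\le2nG\rho'^2/D=\beta P\nu/2$.

By Markov's inequality, $Z\le P\nu/2$ with probability at least $1-\beta$. For $C$ large, the noise is at most $\min\{P\nu/2,\delta/2\}$. So the hypothesis of Lemma 1(c) holds. The remaining argument is that of Theorem 1, with $G$ in place of $4L\rho$. ∎

### 3.3 Emulation without Large Excursions

The label can also be carried through the region in which $\mathcal A$ itself works. This needs neither convexity nor growth. We say that $\mathcal A$ is *$q$-bit gridded* if its base points lie in

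$$\mathcal G=\{\Delta j:\ j\in\mathbb Z^n,\ -2^{q-1}\le j_i<2^{q-1}\},\qquad\text{where } \sqrt n\,2^{q-1}\Delta\le\rho .$$

**Theorem 3.** *Let $\mathcal A$ be $q$-bit gridded, and fix $a$, a unit vector $e$ and $\gamma,\varepsilon>0$. Suppose that $\nabla J$ is $L$-Lipschitz and bounded by $G$ on the ball $|x-x_0|\le|a|+3\rho$, and that $|e^\top\nabla J(x_0+a)|\ge\gamma$. Let $b\ge1$ satisfy*

$$\max\{|\Sigma|,\;Q^m,\;T,\;2^{nq},\;G/\gamma,\;L\rho/\gamma,\;\rho/\varepsilon,\;G\rho/\delta\}\le2^b .$$

*Then there are*

$$N\le(m+37+78nq)\,T+C\log(2bG/\gamma) \tag{5}$$

*maps satisfying (C1) and (C2) such that, whenever $|w_k|\le2^{-Cb}G\rho$, the trajectory stays in this ball and $x_N$ is within $\varepsilon$ of*

*(i) the output of a run of $\mathcal A$, or*

*(ii) a point $x_0+p$ with $p\in\mathcal G$ and $|e^\top\nabla J(x_0+a+p)|<\gamma$.*

**Proof.** Put $\Gamma=2G/\gamma$. Choose $\Lambda$ as in Theorem 1, with $C_1$ so large that $\Lambda\ge2^{3b+3}$ and $\Lambda\ge N$. Take $\xi=\rho\Lambda^{-33}$.

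Along a segment of length $2\Lambda\xi$, the linearization error is at most $2L\Lambda^2\xi^2$. This is at most $P\nu/2$, because $\Lambda\ge8L\rho/\gamma$. For $C$ large, the noise is at most $\min\{P\nu/2,\delta/2\}$. Hence every point $p/\xi$ with $|p|\le2\rho$ is a site, with slope $2e^\top\nabla J(x_0+a+p)/\gamma$. In particular, the origin is an active site. In the original units the drift is at most $\rho\Lambda^{-32}\le\min\{\varepsilon,\delta/(2G)\}$.

A label represents a state $\sigma$, the current grid point $p$, and a record that is either empty or a grid point. We start as in Theorem 1, with $\sigma_0$, $p=0$ and an empty record.

Each round begins with a query as in Theorem 1, which updates $\sigma$. It remains to bring $p$ to $p(\sigma)$. Write the numbers $p_i/\Delta+2^{q-1}$ in binary. For each coordinate $i$, each bit $j<q$ and each sign, perform a jump with $u=\pm2^j\Delta e_i/\xi$. The set $W$ consists of the labels with an empty record for which this jump changes the bit to its value in $p(\sigma)$.

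If such a jump succeeds, then $p$ is updated. If it fails, then its destination is written into the record, and $\sigma$, $p$ and the record are never changed again. By Lemma 1(b), the recorded point satisfies the inequality in (ii).

The last map reads the label and subtracts $a$. If the record is not empty, it also moves from $p$ to the recorded point. If the record is empty, then all queries were taken at the correct points up to the drift, and (i) holds.

A round needs $m+37+39\cdot2nq$ maps, which gives (5). Up to the drift, all visited points lie within $2\rho$ of $x_0$ or of $x_0+a$. ∎

With a random direction, alternative (ii) means that a nearly stationary point has been found.

**Corollary 1.** *In Theorem 3 let $a=0$, draw $e$ uniformly from the unit sphere, and put $\gamma=\beta\varepsilon_12^{-nq}/\sqrt n$ with $\beta\in(0,1)$ and $\varepsilon_1>0$. Replace the hypothesis on $e^\top\nabla J(x_0)$ by $|\nabla J(x_0)|\ge\varepsilon_1$. Then, with probability at least $1-\beta$, the point $x_N$ is within $\varepsilon$ of the output of a run or of a point where $|\nabla J|<\varepsilon_1$.*

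**Proof.** For a fixed $h\ne0$, the event $|e^\top h|<\tau|h|$ has probability at most $\tau\sqrt n$. Take a union bound over the $2^{nq}$ grid points. With probability at least $1-\beta$, all those with $|\nabla J|\ge\varepsilon_1$ satisfy $|e^\top\nabla J|\ge\gamma$. ∎

For finite-difference methods, the overhead factor in (5) is $O(q)$, the number of bits per coordinate.

**Remark 2.** With exact measurements, the maps in Theorems 1–3 can be made $C^\infty$ at the price of an additional failure probability $\beta$. Let $\bar w$ be the admissible noise level. Replace $y$ by $\bar w\lfloor y/\bar w+\varphi\rfloor$, with one $\varphi$ drawn uniformly from $[0,1)$. This is an admissible measurement. As $\varphi$ varies, it takes at most two values, so fewer than $2^N$ points can ever be measured. Now smooth each jump of the resulting step functions over an interval of length $\beta\bar w2^{-N}$. With probability at least $1-\beta$, none of these points has its cost value in such an interval.

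## 4. EXAMPLE: ACCELERATED EXTREMUM SEEKING

We now emulate Nesterov's method. The resulting law is periodic up to a scaling.

**Theorem 4.** *Let $J$ be $\mu$-strongly convex with $L$-Lipschitz gradient, let $\kappa=L/\mu$, and let $|x_0-x^*|\le R$. Put $R_j=(2\kappa)^{-j}R$. For each row of the table below there are maps $\bar s_0,\dots,\bar s_{N-1}$, depending only on $n$ and $\kappa$, such that the recursion*

$$x_{k+1}=x_k+R_j\,\bar s_{k-jN}\Big(\frac{y_k}{\mu R_j^2}\Big),\qquad jN\le k<(j+1)N, \tag{6}$$

*satisfies*

$$|x_k-x^*|\le KR_j\quad\text{for } jN\le k<(j+1)N,\qquad |x_{(j+1)N}-x^*|\le R_{j+1}.$$

*This holds for every $j$ such that $|w_k|\le\bar w\mu R_j^2$ for all $k<(j+1)N$.*

| | period $N$ | overshoot $K$ | noise level $\bar w$ |
|---|---|---|---|
| (I) | $\le Cn\sqrt\kappa\log(2\kappa)$ | $(2n\kappa)^{Cn}$ | $(2n\kappa)^{-C}$ |
| (II) | $\le Cn\sqrt\kappa\log(2\kappa)\log(2n\kappa)$ | $(2n\kappa)^{C}$ | $(2n\kappa)^{-Cn}$ |

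The proof is given in Appendix C. With exact measurements, row (I) yields

$$|x_k-x^*|\le2\kappa KR\,\exp\Big(-\frac{k}{Cn\sqrt\kappa}\Big)\qquad\text{for all }k. \tag{7}$$

Thus the whole trajectory converges, including the exploration. The points $x_{jN}$ reach distance $\varepsilon\le R$ after $O(n\sqrt\kappa\log(2\kappa R/\varepsilon))$ evaluations. Row (II) has a polynomial overshoot and costs one more logarithm.

**Remark 3.** For $\varepsilon\le R/\kappa$, this number of evaluations has the same order as that of accelerated finite-difference methods with unrestricted memory (Wu et al., 2026). Wu et al. also show that the factor $n\sqrt\kappa$ is necessary for deterministic methods when $n$ is large and $\kappa\le(n/(1+\log n))^{2/3}$. Their lower bound assumes that the queries stay in a ball of radius $2R$, so it does not formally cover (6).

## 5. CONCLUSION

A recursion that sees only a clock and the current cost value can emulate finite-precision derivative-free algorithms. Under Assumption 1, and with high probability under Assumption 2, the overhead is a constant factor plus a logarithmic start-up cost. On these classes, the absence of memory alone can therefore not be the source of a substantially stronger lower bound on the number of evaluations. Such a bound has to use a further restriction, for example on the amplitude, the resolution or the continuity of the maps.

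Two questions remain open. The first is whether acceleration is possible with overshoot and resolution both polynomial in $n$ and $\kappa$. The second is whether it is possible with one fixed pair of smooth generating functions.

## Appendix A. PROOF OF LEMMA 1

Each map below uses only the current measurement. On measurements that do not decode as described, the map is set to zero. Recall that $\Lambda\ge200$ and $\Gamma\le\Lambda/100$.

*Steering.* Let $\hat y$ and $\hat g$ be estimates of a level $Y$ and a slope $g$, with $|\hat g|\ge\frac12$. To *steer to $\theta$* means to move by $\tau e$ with $\tau=\langle\theta-\hat y\rangle/\hat g$. The new level is $Y^+=Y+\langle\theta-\hat y\rangle+(g-\hat g)\tau$. Hence

$$\|Y^+-\theta\|\le\|Y-\hat y\|+|g-\hat g|\,|\tau|,\qquad|\tau|\le2\|\theta-\hat y\|\le1. \tag{A.1}$$

To *write* a label $\omega'$ means to round $\hat g$ to the nearest $r\in\Lambda^{-1}\mathbb Z$ and to steer to $\theta(\omega',r)$. By (A.1), writing at an active site establishes (3) as soon as

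$$\|Y-\hat y\|+|g-\hat g|\le\tfrac14\Lambda^{-3}. \tag{A.2}$$

All three operations begin with the following two steps.

*Step 1: measuring the slope (35 maps).* Each of the first 34 maps decodes $(\omega,r)$ and steers to $\theta=\theta(\omega,r)$, using $\hat y=y$ and $\hat g=r$. By (A.1), the error $E=\|Y-\theta\|$ obeys

$$E^+\le2E/\Lambda+2\nu .$$

So (3) is preserved. Since $2/\Lambda\le\Lambda^{-4/5}$, after 34 maps we have $E\le4\nu$.

The 35th map adds $\Lambda^{-4}e$. This changes the level by $g\Lambda^{-4}$, which has modulus at most $\Lambda^{-3}/100$. The next measurement $y$ therefore still determines $\omega$ and $\theta$. It also determines $\tilde g=\Lambda^4\langle y-\theta\rangle$, and

$$|\tilde g-g|\le5\nu\Lambda^4\le\Lambda^{-25}. \tag{A.3}$$

*Step 2: passing to a finer code (one map).* Round $\tilde g$ to $\hat g\in\Lambda^{-11}\mathbb Z$, so that $|\hat g-g|\le\Lambda^{-11}$. There are at most $\Lambda^{13}$ pairs $(\omega,\hat g)$. Give them distinct codes $\theta'\in\Lambda^{-13}\mathbb Z\cap[0,1)$. The 36th map steers to the code $\theta'$ of the current pair, using $y$ and $\tilde g$. By (A.1) and (A.3), the resulting error is at most $2\Lambda^{-25}$.

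Suppose that further moves change the level by an amount $S$ with $|S|\le\Lambda^{-13}/100$. Then a measurement $y$ determines $\theta'$, and hence $(\omega,\hat g)$. Moreover,

$$|\langle y-\theta'\rangle-S|\le3\Lambda^{-25}. \tag{A.4}$$

*Excursions.* Let $o_1,\dots,o_m$ be prescribed vectors, put $o_{m+1}=0$, and let $\psi$ have $Q$ values with $Q^m\le\Lambda^{10}$. Add $o_1$ to the 36th map. For $j=1,\dots,m$ apply the map with increment

$$o_{j+1}-o_j+\Lambda^{-24}Q^{j-1}\psi(y)\,e .$$

The prescribed parts cancel, whatever is measured, and the trajectory returns to the site $v$. The level has changed by $S=g\Lambda^{-24}I$, where

$$I=\sum_{j=1}^mQ^{j-1}\psi(y_j)<\Lambda^{10}.$$

Since $|S|\le\Gamma\Lambda^{-14}$, (A.4) applies and gives

$$\big|\Lambda^{24}\langle y-\theta'\rangle/\hat g-I\big|\le2\Lambda^{-11}\Lambda^{10}+6\Lambda^{-1}<\tfrac12 .$$

So the measurement after the return determines $\omega$, $\hat g$ and all digits $\psi(y_j)$ exactly. During the excursion the drift changes by less than $\Lambda^{-14}$.

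*Proof of (a).* Perform the excursion and write the new label, using $y$ and $\hat g$. Condition (A.2) holds because $\nu+\Lambda^{-11}\le\frac14\Lambda^{-3}$. This takes $36+m+1$ maps.

*Proof of (b).* Perform an excursion with $o_1=u$, $o_2=u+e$ and $Q=\Lambda^5$. Let $\psi(y)$ be the integer nearest to $\Lambda^4y$, reduced modulo $\Lambda^5$.

Let $t$ be the drift after the return, and let $Y'$ be the level of the site $v+u$ at drift $t$. The decoded numbers $\hat y_j=\Lambda^{-4}\psi(y_j)$, $j=1,2$, agree modulo $\Lambda$ with $Y'$ and $Y'+g'$, respectively. The errors are at most

$$\tfrac12\Lambda^{-4}+\nu+\Gamma\Lambda^{-14}\le\Lambda^{-4}.$$

Let $\hat g'$ be the representative of $\hat y_2-\hat y_1$ modulo $\Lambda$ in $[-\Lambda/2,\Lambda/2)$. Since $|g'|\le\Lambda/100$, we have $|\hat g'-g'|\le2\Lambda^{-4}$.

If $\omega\in W$ and $|\hat g'|\ge\frac32$, then $v+u$ is active. The last map then adds $u$ and at the same time writes $\Phi^1(\omega)$, using $\hat y_1$ and $\hat g'$. Condition (A.2) holds because $3\Lambda^{-4}\le\frac14\Lambda^{-3}$.

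Otherwise the last map writes $\Phi^0(\omega)$ at $v$, as in (a). If this happens for $\omega\in W$, then $|\hat g'|<\frac32$, and hence $|g'|<2$.

*Proof of (c).* Put $u=u(\omega)$ and $\lambda=\Lambda^{-15}$. The label is known when the 36th map is applied, so we may add $\lambda u$ to that map. The value of the affine function changes by $S=\lambda h^\top u$. Since $|u|\le\Lambda$, we have $|S|\le\Gamma\Lambda^{-14}$.

By (A.4), the next measurement $y$ determines $\omega$, $\hat g$ and $\hat H=\langle y-\theta'\rangle/\lambda$, with $|\hat H-h^\top u|\le3\Lambda^{-10}$. The 37th map adds $(1-\lambda)u$ and at the same time writes $\Phi(\omega)$, using $\hat y=y+(1-\lambda)\hat H$ and $\hat g$. Condition (A.2) holds because $\nu+3\Lambda^{-10}+\Lambda^{-11}\le\frac14\Lambda^{-3}$. ∎

## Appendix B. PROOF OF LEMMA 2

Let $M=\lceil6\log_2\Lambda_0\rceil$. Starting from $t_0=0$, apply the maps

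$$t_{k+1}=t_k-2^{-k}\pi_k,\qquad\pi_k=(-1)^{\lfloor y_k\rfloor},\qquad k=0,\dots,M-1 .$$

We claim that the levels $Y_k=c+gt_k$ satisfy

$$\|Y_M\|\le6\Gamma2^{-M}+3\nu. \tag{B.1}$$

*Case 1: the signs $\pi_k$ are not all equal.* Let $j$ be the last index with $\pi_j\ne\pi_{M-1}$. Summing the steps gives $|t_{M-1}-t_j|=4\cdot2^{-M}$. There is an integer between $y_j$ and $y_{M-1}$, so $\|Y_{M-1}\|\le4\Gamma2^{-M}+3\nu$. The last step changes the level by at most $2\Gamma2^{-M}$, which gives (B.1).

*Case 2: all signs are equal to $\pi_0$.* Put $Y_\infty=c-2\pi_0g$. The levels $Y_0,\dots,Y_M$ lie on one side of $Y_\infty$, at the distances $l_k=2|g|2^{-k}$.

Suppose that $\|Y_\infty\|>l_{M-1}+3\nu$. Let $l$ be the distance from $Y_\infty$ to the first integer on that side. Then $l_{M-1}+3\nu<l<1-3\nu$, and $y_{M-1}$ lies between the same two consecutive integers as $Y_\infty$.

Since $l_0\ge2$, there is a last $k$ with $l_k>l+\nu$, and $k<M-1$. It satisfies

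$$l_k=2l_{k+1}\le2l+2\nu<l+1-\nu .$$

So $y_k$ lies in the adjacent unit interval, and $\pi_k\ne\pi_{M-1}$. This is a contradiction. Hence $\|Y_\infty\|\le4\Gamma2^{-M}+3\nu$, and (B.1) follows from $l_M\le2\Gamma2^{-M}$.

By (B.1), $\|Y_M\|\le\frac12\Lambda_0^{-5}$. The next map adds $\Lambda_0^{-1}e$. Since $|g|/\Lambda_0\le1/100$, the estimate $\hat g=\Lambda_0\langle y\rangle$ then satisfies $|\hat g-g|\le\Lambda_0^{-4}$. By (A.2), one more map writes the label $1$ in the code built with $\Lambda_0$ in place of $\Lambda$.

Now suppose that the label is held in the code built with $\Lambda_j=\Lambda_0^{2^j}$, where $j<\ell$. Since $\nu\le\Lambda_j^{-30}$, Step 1 of Appendix A applies with $\Lambda_j$. In 35 maps it gives the slope with error at most $\Lambda_j^{-25}$. This is enough for (A.2) with $\Lambda_{j+1}=\Lambda_j^2$, so one more map writes the label in the next code. Repeating this $\ell$ times completes the proof. ∎

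## Appendix C. PROOF OF THEOREM 4

By the scaling in (6) and induction on $j$, it suffices to treat one period with $\mu=R=1$, $L=\kappa$ and $x_0=0$.

*The exact method.* With $\alpha=\kappa^{-1/2}$, the method of Nesterov (2004) can be written as

$$\bar x=\frac{x+\alpha z}{1+\alpha},\qquad x^+=\bar x-\frac{\nabla J(\bar x)}{\kappa},\qquad z^+=(1-\alpha)z+\alpha\big(\bar x-\nabla J(\bar x)\big). \tag{C.1}$$

The function $V(x,z)=J(x)-J(x^*)+\frac12|z-x^*|^2$ satisfies

$$V(x^+,z^+)\le(1-\alpha)V(x,z) \tag{C.2}$$

for all $(x,z)$, see d'Aspremont et al. (2021). For completeness, let $h=\nabla J(\bar x)$. Use $J(x^+)\le J(\bar x)-|h|^2/(2\kappa)$, the convexity of $|\cdot|^2$ and the identity $\alpha(z-\bar x)=\bar x-x$. They give

$$V(x^+,z^+)\le\alpha\big[J(\bar x)+h^\top(x^*-\bar x)+\tfrac12|\bar x-x^*|^2-J(x^*)\big]+(1-\alpha)\big[J(\bar x)+h^\top(x-\bar x)-J(x^*)+\tfrac12|z-x^*|^2\big].$$

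The first bracket is nonpositive by strong convexity, and the second is at most $V(x,z)$.

*A digital version.* Put

$$\eta=2^{-12}\kappa^{-5},\quad\Delta=\eta/\sqrt n,\quad\delta=\Delta^2,\quad Q=\lceil10\kappa^{3/2}/\Delta\rceil,\quad T=\lceil\sqrt\kappa\ln(128\kappa^3)\rceil .$$

Let $q$ be the least integer with $2^{q-1}\Delta\ge4\sqrt\kappa$, and let $\rho=8\sqrt{n\kappa}$.

A state is a pair $(x,z)\in\mathcal G^2$, initially $(0,0)$. Its base point $p$ is a grid point nearest to $\bar x$. The stencil is $0,\Delta e_1,\dots,\Delta e_n$, and the quantizer is $\psi(y)=\lfloor y/\delta\rfloor \bmod Q$.

The $i$-th partial derivative is estimated by $\delta/\Delta$ times the difference of the digits at $p+\Delta e_i$ and at $p$, reduced to $[-Q/2,Q/2)$. The transition applies (C.1) with this estimate and rounds the result to $\mathcal G^2$.

Initially $V\le\kappa$. Suppose that $V\le\kappa$ at the start of a round. Then $x$, $z$ and $\bar x$ are within $\sqrt{2\kappa}$ of $x^*$, and by (C.2) so is the exact update. All points to be rounded are thus inside the range of the grid, and rounding changes them by at most $\eta$.

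On the stencil, $|\nabla J|\le2\kappa^{3/2}$. The unreduced digits therefore differ by at most $2\kappa^{3/2}/\Delta+3<Q/2$, and the reduction modulo $Q$ loses nothing. Each partial derivative at $p$ is estimated with an error of at most $\kappa\Delta/2+3\Delta\le4\kappa\Delta$. So the gradient estimate is within $5\kappa\eta$ of $\nabla J(\bar x)$.

Consequently, the computed $x^+$ and $z^+$ are each within $6\kappa\eta$ of the exact ones. Since $|\nabla J(x^+)|\le\sqrt2\kappa$ and $|z^+-x^*|\le\sqrt{2\kappa}$ at the exact update, this raises $V$ by at most $24\kappa^2\eta$. Hence

$$V_{i+1}\le(1-\alpha)V_i+\frac{\alpha}{128\kappa^2}.$$

This preserves $V\le\kappa$ and gives $V_T\le1/(64\kappa^2)$. The output of every run is therefore within $\sqrt{2V_T}+\eta\le1/(4\kappa)$ of $x^*$.

*Emulation.* Take $\varepsilon=1/(4\kappa)$, so that an emulation ends within $1/(2\kappa)$ of $x^*$. We have $m=n+1$, $T\le C\sqrt\kappa\log(2\kappa)$ and $q\le C\log(2n\kappa)$, and we may take $b=Cn\log(2n\kappa)$. Theorem 1 now gives row (I).

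For row (II), apply Theorem 3 with $e=e_1$, $\gamma=1$ and $a=De$, where $D=\kappa(\rho+1)+1$. For every $p\in\mathcal G$, strong convexity gives

$$e^\top\nabla J(p+De)\ge e^\top\nabla J(p)+D\ge D-\kappa(\rho+1)=1 .$$

So the slope hypothesis holds and alternative (ii) cannot occur. The radius $D+3\rho$ and the bound $G=\kappa(1+D+3\rho)$ are polynomial in $n$ and $\kappa$. Row (II) follows from (5). ∎
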